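# Online Resource Allocation with an Endogenous Markov State: Constant Regret without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online resource allocation in which actions also steer a finite Markov state and the request prior is unknown. Chen (2026) proved $O(1)$ regret for this problem when the stationary LP is nondegenerate, and $O(\sqrt T)$ when it is degenerate. We show that degeneracy need not cost anything relative to the best online policy that knows the prior. If the LP optimum is unique and irreducible at capacity ratios near the nominal one, a policy with $O(\log\log T)$ LP solves has $O(1)$ regret, uniformly over nearby priors and inventories. For unichain models and almost every reward table, this covers every positive capacity ratio. The proof uses a relaxation in which decisions may be taken in any order but their outcomes are revealed online. Under Chen's hypotheses alone, the same policy keeps the $O(\sqrt T)$ guarantee, and improves it to $O(T^{1/4+\epsilon})$ in weakly communicating models. An $\Omega(\sqrt T)$ lower bound shows that the uniform constant bound cannot hold under those hypotheses alone.

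## 1 Introduction

A workshop has a monthly allowance of material and energy. Orders arrive one at a time, and each can be declined, run gently, or run at full speed. Full speed pays more today but wears the machine, and a worn machine wastes material until it is serviced. Each decision thus spends inventory and also changes what later decisions are worth.

Chen (2026) formalized such problems as online resource allocation with an *endogenous Markov state*. Theorem 6.1 of that paper assumes that the stationary LP has a unique optimum with an irreducible kernel, and that the optimal state class and a way into it are given. Its policy learns the prior and solves $O(\log\log T)$ LPs. It comes within $O(1)$ of a fluid benchmark under nondegeneracy, and within $O(\sqrt T)$ otherwise.

The second bound is tight for the fluid benchmark, because even the optimal online policy can fall $\Theta(\sqrt T)$ short of it. This does not tell us whether the algorithm loses anything that could have been earned. Without a state, the question is settled by the hindsight optimum. Chen explains why hindsight is too strong once there is a state, and leaves a tighter benchmark as an open direction. We give such a benchmark and a policy that attains it up to a constant.

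### 1.1 Main contributions

Throughout, *regret* is the gap to the optimal nonanticipating policy that knows the prior.

**Constant regret without nondegeneracy.** Theorem 4.1 gives $O(1)$ regret when uniqueness and irreducibility hold near the nominal capacity ratio. The optimal basis, the binding resources and the optimal state class may all change within that neighborhood. These hypotheses are weaker than those of Chen's $O(1)$ bound, which the theorem recovers, and stronger than those of Chen's $O(\sqrt T)$ bound. The policy needs only one state of the optimal class, and no side information in weakly communicating models.

**A tight benchmark.** Our *order-free relaxation* may take any decision at any time and pays for flow imbalance at the end. Since order is irrelevant there, a decision that its optimal strategy would take eventually can be taken now at no loss.

**Incomplete regularity.** Theorem 5.1 covers the same policy under weaker hypotheses. Proposition 5.2 shows that uniqueness at a single capacity ratio is not enough for Theorem 4.1.

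*Table 1. Regret with an unknown prior and $O(\log\log T)$ LP solves.*

| LP optimum | Chen (2026) | This paper |
|---|---|---|
| Unique, irreducible and nondegenerate at $\rho$ | $O(1)$ | $O(1)$ |
| Unique and irreducible near $\rho$ | $O(\sqrt T)$ | $O(1)$ |
| Unique near $\rho$; weakly communicating model | $O(\sqrt T)$ if irreducible at $\rho$ | $O(\log\log T)$ |
| Unique at $\rho$; weakly communicating model | $O(\sqrt T)$ if irreducible at $\rho$ | $O(T^{1/4+\epsilon})$ |
| Unique and irreducible at $\rho$ | $O(\sqrt T)$ | $O(\sqrt T)$ |

### 1.2 Related work

**Re-solving.** Jasin and Kumar (2012) proved constant regret under nondegeneracy. For state-free allocation, Bumpensanti and Wang (2020) and Vera and Banerjee (2021) removed that assumption by comparing with hindsight. Li, Wang and Zhang (2024) did so with an unknown prior and $O(\log\log T)$ solves, and Li and Zhang (2026) with no solves.

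We take thresholding from Bumpensanti and Wang, and the two-sided schedule from Li, Wang and Zhang (2024). Charging a policy only when it disagrees with a benchmark is the compensated coupling of Vera and Banerjee; see also Vera, Banerjee and Gurvich (2021). Interchange arguments are classical in turnpike theorems for knapsack problems (Gilmore and Gomory, 1966).

**Comparison with the online optimum.** The closest result in this direction is that of Li, Wang and Zhang (2026). They obtain constant regret for degenerate assortment problems with a known multinomial logit model, using a Gaussian-smoothed benchmark, and they show that ties between LP optima can cost $\Omega(\sqrt T)$. Their model has no controlled state. Yan, Wang and Ying (2025) use a Gaussian approximation for degenerate restless bandits with a unique LP optimum, scaling the number of arms. Our argument uses no Gaussian approximation.

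**Markov dependence.** The Markovian arrivals in Vera and Banerjee (2021) and Li and Zhang (2026) are exogenous. The model studied here is Chen's, as is the observation that re-solving can strand the process by dropping a recovery action. Decomposing an occupation measure into deterministic policies and time-sharing among them is standard for constrained MDPs (Altman, 1999).

## 2 Model and benchmarks

There are $T$ rounds, $m$ resources with initial inventory $B>0$, and finite sets of states, requests and actions. Requests are i.i.d. with a full-support prior $p$, and the initial state is fixed.

On seeing state $s$ and request $j$, the policy chooses an action $a$. We call $e=(s,j,a)$ a *decision*, and write $d$ for the number of decisions. Decision $e$ earns $r_e\in[0,\bar r]$, consumes $c_e\in[0,\bar c]^m$, and draws the next state from $P(\cdot\mid s,a)$. The data $r,c,P$ are known. A null action earns and consumes nothing. Once some inventory is nonpositive only the null action is allowed, but the reward of the depleting round counts.

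Let $V_T^\pi(p,B)$ be the expected reward of policy $\pi$, and let $V_T^*(p,B)$ be its supremum over nonanticipating policies.

We fix a nominal prior $p^*$, a nominal capacity ratio $\rho>0$, and parameters
$$\alpha\in(1/2,\,0.7],\qquad \kappa=(\alpha-1/2)/3 .$$
Let $\mathcal P$ be the set of priors $p\ge p^*/2$. All norms are $\ell_1$. Constants $C$ may depend on the model data, $p^*$, $\rho$ and $\alpha$, but never on $T$, $p$ or $B$. The symbol $\psi(n)$ denotes any quantity bounded by $C\exp(-n^{2\kappa}/C)$.

### 2.1 The stationary LP

For a vector $z$ indexed by decisions, put $r(z)=\sum_e r_ez_e$, $c(z)=\sum_e c_ez_e$, and
$$(F_pz)_{s'j'}=\sum_a z_{s'j'a}-p_{j'}\sum_{s,j,a}P(s'\mid s,a)\,z_{sja}.$$
A *$p$-flow* is a vector $z\ge0$ with $F_pz=0$. Define
$$G_p(H,B)=\max\{r(z): z\text{ is a }p\text{-flow},\ \|z\|=H,\ c(z)\le B\},$$
and let $Z_p(H,B)$ be the set of optimizers. We omit $H$ when $H=1$. Then $G_p(\beta)$ is Chen's stationary LP with the state masses eliminated. For Chen's transient fluid benchmark $\Phi_T$ we need only Lemmas 2.1 and 2.2 of that paper:
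$$V_T^*(p^*,T\rho)\le\Phi_T\le T\,G_{p^*}(\rho)+O(1).\tag{1}$$

A *pure rule* consists of a set of states, called its class, and one action for each state in the class and each request. The resulting chain must be closed and irreducible on the class. This notion does not depend on the full-support prior. Each pure rule has a stationary flow $\mu^p$ of unit mass. On $\mathcal P$, these flows are Lipschitz in $p$, and their nonzero entries are at least some $\eta>0$.

We measure infeasibility by the *violation*
$$v_p(z;H,B)=\|z_-\|+\|F_pz\|+\Big|\sum_e z_e-H\Big|+\|(c(z)-B)_+\| .$$

**Lemma 2.1.** Every flow is a nonnegative combination of at most $d$ pure flows, which can be found by greedy subtraction. Moreover, there is a constant $K$ with the following property. If $p\in\mathcal P$ and $B\ge H\rho/4$, then every $z$ is within $Kv_p(z;H,B)$ of a feasible point, and
$$r(z)\le G_p(H,B)+K\,v_p(z;H,B).\tag{2}$$

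For $z\ge0$ we have $\|(F_p-F_{p'})z\|=\|p-p'\|\,\|z\|$. Hence, for $p\in\mathcal P$ and $\beta\ge\rho/4$,
$$G_{p'}(\beta')\le G_p(\beta)+K\big(\|p-p'\|+\|(\beta'-\beta)_+\|\big).\tag{3}$$

Call $(p,\beta)$ *sharp*, with constant $K'$, if for all $H>0$ and all $z$,
$$\operatorname{dist}\big(z,Z_p(H,H\beta)\big)\le K'\Big(v_p(z;H,H\beta)+\big(G_p(H,H\beta)-r(z)\big)_+\Big).$$
Hoffman (1952) proved that the distance from $z$ to a nonempty set $\{x:Ax\le b\}$ is at most a constant, depending only on $A$, times $\|(Az-b)_+\|$. So for a fixed $p$, one constant $K'$ serves for all $\beta$.

### 2.2 The order-free relaxation

The relaxation is a one-player game with position $(B,y)$, where $y$ is indexed by state–request pairs. At each play the player picks *any* decision $e=(s,j,a)$ and earns $r_e$. She then observes an outcome $(s',j')\sim P(\cdot\mid s,a)\otimes p$ and moves to
$$\big(B-c_e,\ \ y+\mathbf 1_{(s,j)}-\mathbf 1_{(s',j')}\big).$$
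After exactly $H$ plays she pays $\Lambda(\|B_-\|+\|y\|)$, where $\Lambda=K+1$. Let $U_H(B,y)$ be the optimal expected payoff.

A real policy is a strategy in this game whose next play always starts from the last outcome. Its increments of $y$ therefore telescope, so that starting from $y=0$ it keeps $\|y\|\le2$.

**Lemma 2.2.** Let $p\in\mathcal P$. Then $V_T^*(p,B)\le U_T(B,0)+C$. If $B\ge H\rho/4$ and $\|y\|\le 2$, then
$$G_p(H,B)-C\sqrt H\le U_H(B,y)\le G_p(H,B)+C .$$

Suppose a strategy makes $L\le H$ plays from $(B,y)$, with count vector $N$, and arrives at $(B',y')$. Its *loss* is
$$U_H(B,y)-\mathbb E\big[r(N)+U_{H-L}(B',y')\big].$$

**Lemma 2.3 (Exchange).** Let $p\in\mathcal P$. The loss is always at most $CL$. If $B\ge H\rho/4$, $\|y\|\le2$ and $(p,B/H)$ is sharp, then the loss is at most
$$C\,\mathbb E\|(N-u)_+\|+\psi(H),\qquad\text{where}\quad u_e=\Big(\min_{z\in Z_p(H,B)}z_e-H^{1/2+\kappa}\Big)_+ .$$
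Here $\psi$ may depend on $K'$.

In words, decisions to which every LP optimum gives a large count are almost free to take. The lemma makes no assumption on the dual solutions, which is why degeneracy plays no role.

## 3 Regularity assumptions

For a set $R$ of states, let $A_R(s)=\{a:P(R\mid s,a)=1\}$. A nonempty set $R$ is *communicating* if $A_R(s)\neq\emptyset$ for all $s\in R$ and uniform choice from $A_R(s)$ gives an irreducible chain on $R$. Two intersecting communicating sets have a communicating union. Consequently the maximal ones are disjoint, and the class of each pure rule lies in one of them.

The model is *weakly communicating* if it has only one maximal communicating set. It is *unichain* if no two communicating sets are disjoint.

If $E$ is the support of a nonzero flow, uniform choice among the decisions in $E$ keeps the process among the states of $E$. We call $E$ *irreducible* if this chain is irreducible. Equivalently, the kernel induced by the flow is irreducible.

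**Assumption 3.1.** The LP $G_{p^*}(\rho)$ has a unique optimum $z^*$. Its states lie in a maximal communicating set $S_0$ that is given to the policy. With unlimited inventory, some policy reaches $S_0$ almost surely.

The hypotheses of Chen's Theorem 6.1 imply Assumption 3.1, and $S_0$ is determined by $P$ and any one state of $z^*$. In a weakly communicating model, everything except uniqueness is automatic.

**Assumption 3.2 (Local uniqueness).** For all $\beta$ near $\rho$, the LP $G_{p^*}(\beta)$ has a unique optimum.

**Assumption 3.3 (Local irreducibility).** For all $\beta$ near $\rho$, that optimum has irreducible support.

Both hold if $z^*$ is unique, nondegenerate and irreducible (Chen, Propositions 3.3 and 3.5). They also hold in the degenerate instance on which frequent re-solving has linear regret, as the computation in the proof of Chen's Proposition 5.3 shows.

There is no stable basis under degeneracy, and the following result takes its place. Put
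$$\Delta(p,\beta)=\|p-p^*\|+\|(\rho-\beta)_+\|+\big(G_p(\beta)-G_{p^*}(\rho)\big)_+ .$$
This quantity does not grow when an unneeded resource accumulates.

**Proposition 3.4.** Under Assumption 3.2 there are $\delta_0>0$ and $K'$ such that the following hold whenever $\Delta(p,\beta)\le\delta_0$.

1. The pair $(p,\beta)$ is sharp with constant $K'$, and $Z_p(\beta)$ is a single point $z\ge z^*/2$.
2. Under Assumption 3.3, every flow support $E$ with $\operatorname{supp}z^*\subseteq E\subseteq\operatorname{supp}z$ is irreducible.

**Proposition 3.5.** Fix a unichain model and $p^*$. If the vector of non-null rewards lies outside a certain finite union of hyperplanes, then Assumptions 3.1–3.3 hold at every $\rho>0$.

## 4 Trimmed infrequent re-solving under regularity

### 4.1 Algorithm

Let $W$ be the set of states from which $S_0$ can be reached almost surely. The *default rule* chooses uniformly from $A_{S_0}(s)$ when $s\in S_0$, and uniformly from $A_W(s)$ when $s\in W\setminus S_0$.

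For $T\ge4$, set $h_0=\lfloor T/2\rfloor$ and $h_{i+1}=\lfloor h_i^\alpha\rfloor$, stopping at $h_I=1$. The policy re-solves after $t$ completed rounds for
$$t\in\{h_I,\dots,h_1,h_0,\ T-h_1,\dots,T-h_I\}.$$
This makes $2I+1=O(\log\log T)$ solves, each of which opens an *epoch*. The first round uses the default rule, as do all rounds when $T<4$.

**Algorithm 1: Trimmed infrequent re-solving (TIR).** Consider an epoch of length $L$ that starts after $t$ rounds with inventory $B>0$. Put $H=T-t$, $n=\min\{t,H\}$ and $\tau=n^{2\kappa-1/2}$.

1. *Solve.* Let $\hat p$ be the add-one smoothed empirical law of the first $t$ requests. Compute any $\hat z\in Z_{\hat p}(B/H)$.
2. *Decompose.* Write $\hat z=\sum_i w_i\mu_i^{\hat p}$ with at most $d$ pure rules, where $w_1$ is the largest weight.
3. *Trim.* Put $\tilde w_i=(w_i-\tau)_+$ for $i\ge2$, and $\tilde w_1=1-\sum_{i\ge2}\tilde w_i$. Rules with $\tilde w_i>0$ are *retained*. Let $\tilde z=\sum_i\tilde w_i\mu_i^{\hat p}$ and $E=\operatorname{supp}\tilde z$.
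4. *Execute.* If all retained rules lie in $S_0$, split the epoch into one block per retained rule, with lengths within one of $\tilde w_iL$. In block $i$, follow rule $i$ when the state is in its class, and *travel* otherwise. Travel means uniform choice among the decisions in $E$ if $E$ is irreducible and contains the current state. In all other cases it means the default rule.
5. *Fall back.* If some retained rule lies outside $S_0$, proceed as follows.
   - If $H\ge T/2$, use the default rule for this epoch.
   - If $H<T/2$, stop re-solving and make a *final sweep*. Give each rule $i$ inside $S_0$ a block of $\lfloor(1-\tau)w_iH\rfloor$ rounds. Use the default rule for travel and for any leftover rounds.

The algorithm uses neither $p^*$ nor $\rho$ nor any regularity constant.

### 4.2 Performance under regularity

**Theorem 4.1 (Constant regret without nondegeneracy).** Suppose Assumptions 3.1–3.3 hold. There are $\delta>0$ and $C$ such that, for every $T$ and all $p,B$ with $\|p-p^*\|+\|B/T-\rho\|\le\delta$,
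$$V_T^*(p,B)-V_T^{\mathrm{TIR}}(p,B)\le C\qquad\text{and}\qquad |U_T(B,0)-V_T^*(p,B)|\le C .$$

In Chen's metric, the theorem says that the fluid gap of TIR exceeds the smallest gap attainable on the instance by at most a constant. Under nondegeneracy that smallest gap is $O(1)$ (Chen, Theorem 4.1), so we recover $\Phi_T-V_T^{\mathrm{TIR}}=O(1)$.

Proposition 3.5 and a finite covering give a global version.

**Corollary 4.2.** Fix a unichain model, a prior, and a compact set of positive capacity ratios. For almost every reward table, the regret of TIR is bounded uniformly over all $T$ and all $B/T$ in that set.

The proof of Theorem 4.1 rests on two effects of trimming. First, each retained decision keeps a reserve of order $H\tau$ in the LP solution. This reserve exceeds both the noise and the estimation error, so Lemma 2.3 makes the epoch almost free. Second, $H\tau$ drops sharply from one epoch to the next, so a retained decision is retained again with high probability. In particular, a recovery action does not vanish while the process is in the state that needs it.

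## 5 Incomplete regularity

**Theorem 5.1.** Suppose Assumption 3.1 holds.

- **(a)** If the model is weakly communicating and Assumption 3.2 holds, then the regret of TIR is $O(\log\log T)$, uniformly over $(p,B/T)$ near $(p^*,\rho)$.
- **(b)** If the model is weakly communicating, then the regret of TIR at $(p^*,T\rho)$ is $O(T^{\alpha^2})$. The exponent can be made arbitrarily close to $1/4$.
- **(c)** In every case, $\Phi_T-V_T^{\mathrm{TIR}}(p^*,T\rho)=O(\sqrt T)$.

None of these parts assumes irreducibility. The next result shows that Assumption 3.2 cannot be dropped from Theorem 4.1, whatever the policy.

**Proposition 5.2.** There is a unichain instance with one resource that satisfies Assumption 3.1, starts in the optimal state class, and has the following property. For every $\delta\in(0,1)$, every $T$ and every policy $\pi$ that is not told the prior, some $p$ with $\|p-p^*\|=1/(4\sqrt T)$ satisfies
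$$V_T^*(p,B)-V_T^\pi(p,B)\ge\frac{\lfloor\delta T\rfloor}{32\sqrt T}-1\qquad\text{at } B=T\rho+\lfloor\delta T\rfloor .$$

## 6 Conclusion

Under local uniqueness and irreducibility, the square-root gap at a degenerate optimum belongs to the fluid benchmark. A learning policy with $O(\log\log T)$ LP solves matches the informed online optimum up to a constant. Our constants depend on the instance and have not been optimized. We do not know whether the rates in Theorem 5.1(a) and (b) are tight.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.1

The support of a nonzero flow contains the support of a pure rule. Indeed, for each state of positive mass and each request, choose an action in the support. These actions keep the process among the states of positive mass, and any recurrent class gives a pure rule.

Given a nonnegative vector, repeatedly subtract the largest possible multiple of a pure flow whose support it contains. Each step removes a coordinate from the support. After at most $d$ steps, the support of the remainder contains no pure rule. If we started from a flow, the remainder is a flow and is therefore zero. This proves the first claim.

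The nonnegative unit vectors whose supports contain no pure rule form a compact set on which $F_p$ never vanishes. Since $\mathcal P$ is also compact, every remainder $x$ satisfies $\|x\|\le C\|F_px\|$.

Now let $v=v_p(z;H,B)$. Apply the subtraction procedure to $z_+$ and discard the remainder. This gives a flow $z'$ with
$$\|z-z'\|\le Cv,\qquad \big|\|z'\|-H\big|\le Cv,\qquad c(z')\le B+Cv\mathbf 1 .$$
Multiply $z'$ by $H/(H+C'v)$, where $C'=C\max\{1,4/\min_i\rho_i\}$. The result has mass at most $H$ and, because $B\ge H\rho/4$, consumption at most $B$. Add a null-action flow to bring the mass to $H$. The total change is $O(v)$, and (2) follows after enlarging $K$. ∎

### A.2 Proof of Lemma 2.2

A real policy ends with $\|y\|\le2$ and $\|B_-\|\le m\bar c$. Its penalty is therefore bounded, which gives the first claim.

For any strategy with count vector $N$, the change in $y$ equals $F_pN-M$, where $M$ is a martingale with bounded increments. By Jensen's inequality and (2), the expected payoff is at most
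$$r(\mathbb EN)-\Lambda\, v_p(\mathbb EN;H,B)+2\Lambda\le G_p(H,B)+2\Lambda .$$

For the lower bound, take $z\in Z_p(H,B)$ and draw the plays independently from $z/H$. The expected reward is $G_p(H,B)$. Total consumption and the change in $y$ are sums of $H$ bounded i.i.d. vectors, with total means $c(z)\le B$ and $0$. The expected penalty is thus $O(\sqrt H)$. ∎

### A.3 Proof of Lemma 2.3

**Step 1: reordering.** Give each decision $e$ an independent i.i.d. stack of outcomes, and let the $i$th play of $e$ reveal the $i$th entry. This preserves the law of every strategy. Run an optimal deterministic strategy from $(B,y)$ on these stacks, and let $N^*$ be its count vector.

After the given $L$ plays on the same stacks, continue by simulating that optimal strategy from its beginning. If it asks for an entry that is already revealed, supply the entry without playing. Otherwise it asks for the next unrevealed entry of some stack, and we play that decision. A complete simulation would need
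$$\|(N^*-N)_+\|=H-L+\|(N-N^*)_+\|$$
new plays. We stop after $H-L$ of them.

This continuation is nonanticipating, so its conditional expected payoff is at most $U_{H-L}(B',y')$. The $H$ entries revealed in total are those of the optimal run, with $\|(N-N^*)_+\|$ of them replaced by others. The payoff depends only on which entries are revealed, and each replacement changes it by at most $C$. Hence
$$\text{loss}\le C\,\mathbb E\|(N-N^*)_+\|\le CL .\tag{4}$$

**Step 2: the optimal counts.** Under the optimal strategy, accumulated reward plus value-to-go is a martingale. Its increments are at most $2\Lambda$ in absolute value, because every $U_h$ is $\Lambda$-Lipschitz in $y$.

Let $x\ge\sqrt H$. By Azuma's inequality, except with probability $Ce^{-x^2/(CH)}$, the payoff is at least $U_H(B,y)-x$ and $\|M\|\le x$. On this event Lemma 2.2 gives
$$r(N^*)-\Lambda\,v_p(N^*;H,B)\ge G_p(H,B)-Cx .$$
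Since $\Lambda=K+1$, comparison with (2) yields $v_p(N^*;H,B)\le Cx$. The same display gives $G_p(H,B)-r(N^*)\le Cx$. By sharpness, $N^*$ is within $C_1x$ of $Z_p(H,B)$ for a constant $C_1$.

Take $x=H^{1/2+\kappa}/C_1$. The bounded range of $H$ in which $x<\sqrt H$ is absorbed into $\psi$. Then $N^*\ge u$ except with probability $\psi(H)$. Since $\|u\|\le H$, we obtain $\mathbb E\|(u-N^*)_+\|\le\psi(H)$. Substituting $(N-N^*)_+\le(N-u)_++(u-N^*)_+$ into (4) completes the proof. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.4

By Lemma 2.1, uniqueness and sharpness both follow from a uniform bound $r(z)-r(z')\ge\|z-z'\|/C$ for optimal $z$ and feasible $z'$. So if the proposition fails, there are $(p_k,\beta_k)$ with $\Delta(p_k,\beta_k)\to0$ and optimizers $z_k$ such that one of the following holds for all $k$:

- (i) $z_k\not\ge z^*/2$;
- (ii) Assumption 3.3 holds, and a reducible flow support lies between $\operatorname{supp}z^*$ and $\operatorname{supp}z_k$;
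- (iii) some feasible $z_k'\ne z_k$ has $r(z_k)-r(z_k')\le\|z_k-z_k'\|/k$.

Pass to a subsequence along which $z_k\to z$, and along which the support $E_0$ of $z_k$ and its set $\mathcal I$ of binding resources are fixed. Write $G^*=G_{p^*}(\rho)$.

**Step 1: the limit is $z^*$.** The vector $z$ is a unit $p^*$-flow. By (3), $G^*\le r(z_k)+o(1)$, so $r(z)\ge G^*$. Let $\bar\beta=\max\{\rho,c(z)\}$, taken coordinatewise. Since $\bar\beta\le\beta_k+o(1)$, (3) also gives
$$G_{p^*}(\bar\beta)\le G_{p_k}(\beta_k)+o(1)\le G^*+o(1).$$
Thus, for $t\in(0,1)$, both $z^*$ and $(1-t)z^*+tz$ are optimal at capacity $(1-t)\rho+t\bar\beta$. For small $t$, Assumption 3.2 forces $z=z^*$. This excludes (i). It also shows that $\operatorname{supp}z^*\subseteq E_0$ and that $c_i(z^*)=\rho_i$ for $i\in\mathcal I$.

**Step 2: the supports occur at the nominal prior.** By LP duality there are multipliers $\lambda_k\ge0$, vanishing off $\mathcal I$, such that $z_k$ maximizes $r-\lambda_k\cdot c$ over unit $p_k$-flows. Comparison with a null flow gives $\lambda_k\cdot\beta_k\le\bar r$, so we may assume $\lambda_k\to\lambda$.

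Every pure flow supported in $E_0$ is also a maximizer, because it can be given positive weight in a convex decomposition of $z_k$. Pure flows are continuous in the prior. Passing to the limit and using Lemma 2.1, we find that every unit $p^*$-flow supported in $E_0$ maximizes $r-\lambda\cdot c$.

Let $E$ be any flow support with $\operatorname{supp}z^*\subseteq E\subseteq E_0$. It is a union of supports of pure rules, so it is the support of a unit $p^*$-flow $\bar z$. Put $z^t=(1-t)z^*+t\bar z$, and define
$$\beta_i^t=c_i(z^t)\quad(i\in\mathcal I),\qquad \beta_i^t=\max\{\rho_i,c_i(z^t)\}+t\quad(i\notin\mathcal I).$$
By complementary slackness, $z^t$ is optimal at $(p^*,\beta^t)$. Its support is $E$, and $\beta^t\to\rho$ as $t\to0$. This excludes (ii).

**Step 3: there is no flat direction.** In case (iii), let $g$ be a limit point of $(z_k'-z_k)/\|z_k'-z_k\|$. Then $\|g\|=1$, $F_{p^*}g=0$, $\sum_eg_e=0$ and $r(g)=0$. Moreover, $g\ge0$ off $E_0$, and $c_i(g)\le0$ for $i\in\mathcal I$.

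Take $E=E_0$ and a small $t$ in Step 2. For small $t'>0$, the vector $z^t+t'g$ is a second optimum at $(p^*,\beta^t)$. This contradicts Assumption 3.2. ∎

### B.2 Proof of Proposition 3.5

The states of a flow split into closed irreducible classes, and each class is communicating. In a unichain model every flow support is therefore irreducible. The model is also weakly communicating, so only uniqueness remains to be shown.

If $Z_{p^*}(\beta)$ is not a single point, it contains an edge of the feasible polytope. The direction $g$ of this edge satisfies $r(g)=0$. It spans the kernel of a subsystem of the homogeneous constraints. Up to scale, it thus belongs to a finite set that depends on neither $\beta$ nor $r$.

Suppose $g$ were supported on null decisions. Then $F_{p^*}g=0$ would give $g_{sja}=p_j^*q_s$ on those decisions, where $q$ is an invariant signed measure of the null-action chain with total mass zero. That chain has one recurrent class, so $q=0$, a contradiction. Hence $r(g)=0$ defines a proper hyperplane in the space of non-null rewards. ∎

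## Appendix C. Proof of Theorem 4.1

### C.1 Analytical setup

We may assume that $T$ is large and that $p\ge 3p^*/4$. Fix a large constant $n_0$, on which $\psi$ may depend. For an epoch, write
$$H'=H-L,\qquad \beta=B/H,\qquad \varepsilon=n^{\kappa-1/2},\qquad\theta=H\tau,$$
adding the epoch index $k$ when needed. An epoch is *main* if it starts at some $t\ge h_2$, and *early* otherwise. The schedule has three properties.

- **(S1)** Always $L\le4n^2$. For $n\ge n_0$ we have $L\ge n/2$ and $H'\ge Hn^{\alpha-1}/4$. Consequently $H^{1/2+\kappa}\le H\varepsilon=n^{-\kappa}\theta$ and $\theta\le4n^{-\kappa}H'$.
- **(S2)** The ratio $\theta_k/\theta_{k-1}$ tends to zero as $n_{k-1}\to\infty$. Up to the midpoint, this holds because $H$ decreases and $n_k\ge n_{k-1}^{1/\alpha}$. Afterwards, $\theta_k=n_k^{1/2+2\kappa}$, $\theta_{k-1}\ge n_{k-1}^{1/2+2\kappa}$ and $n_k\le n_{k-1}^\alpha$.
- **(S3)** The values of $n$ are the numbers $h_i$, each taken at most twice. Hence $\sum_{k:\,n_k\ge n_0}n_k^{-\kappa}\to0$ as $n_0\to\infty$, uniformly in $T$. Main epochs satisfy $H\le Cn^4$.

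A policy that reaches $S_0$ almost surely can use only actions in $A_W$ before it arrives. So from each state of $W$ there is a path to $S_0$ under such actions, and the default rule enters $S_0$ in a time with exponential tails. Before depletion, TIR uses the default rule outside $S_0$ and never leaves $S_0$. Combining this with Hoeffding's inequality and $t\ge n$, at the start of every epoch we have
$$\mathbb P\big(\|\hat p-p\|>\varepsilon,\ \text{or the process is undepleted and outside }S_0\big)\le\psi(n).\tag{5}$$

Call an epoch *ready* if $n\ge n_0$, the state is in $S_0$, $\|\hat p-p\|\le\varepsilon$, $\beta\ge\rho/2$, and $(p,\beta)$ is sharp. In a ready epoch, $\hat p\in\mathcal P$.

View TIR as a strategy in the relaxation. Let $\ell_k$ be its loss in epoch $k$, conditional on the history at the start of the epoch, including the current request. Its payoff is at most its real reward, so telescoping gives
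$$U_T(B,0)-V_T^{\mathrm{TIR}}(p,B)\le C+\sum_k\mathbb E\,\ell_k .\tag{6}$$

### C.2 One epoch

For a ready epoch that uses Step 4, let $N$ be its count vector when depletion is ignored. Let $X$ be its number of travel rounds, and put
$$Y=X+\|F_pN\|,\qquad B'=B-c(N),\qquad\beta'=B'/H'.$$

**Lemma C.1.** In a ready epoch there is $z^\circ\in Z_p(H,B)$ with $\|H\hat z-z^\circ\|\le CH\varepsilon$. Suppose Step 4 is used. Conditionally on the start of the epoch, $\mathbb EX\le C$ and $\mathbb EY\le C\sqrt H$, and the *success* event
$$\|N-L\tilde z\|\le CH\varepsilon,\qquad Y\le H^{1/2+\kappa}$$
has probability at least $1-\psi(H)$. On success, the following hold.

- (a) $N_e\le z^\circ_e-\eta\theta/2$ for all $e\in E$.
- (b) $\beta'\ge\beta-Cn^{-\kappa}\mathbf 1$, so no resource is depleted.
- (c) $v_p(z^\circ-N;H',B')\le Y$ and $|G_p(H,B)-r(N)-G_p(H',B')|\le KY$.
- (d) $G_p(\beta')\le G_p(\beta)+Cn^{-\kappa}$.

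*Proof.* Under the true prior, $H\hat z$ has violation at most $H\varepsilon$. By (3), its reward is at least $G_p(H,B)-KH\varepsilon$. Sharpness then gives $z^\circ$.

Each block consists of travel followed by a run of one pure rule. Travel uses one of finitely many stationary rules, under which the target class is reachable from every state that can occur. Its duration thus has exponential tails, uniformly over $\mathcal P$.

During a run of rule $i$, the state–request chain is irreducible, and the solutions of its Poisson equations are bounded uniformly over $\mathcal P$. Its counts over $l$ rounds therefore equal $l\mu_i^p$, plus a martingale with bounded increments, plus $O(1)$. Similarly, $F_pN$ is such a martingale plus $O(1)$, because $y$ stays bounded. Azuma's inequality and $\|\mu_i^p-\mu_i^{\hat p}\|\le C\varepsilon$ now give the probability and moment bounds.

(a) We have
$$H\hat z-L\tilde z=\sum_i(Hw_i-L\tilde w_i)\,\mu_i^{\hat p}.$$
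The coefficient of a dropped rule is nonnegative. The coefficient of a retained rule $i\ge2$ is at least $H\tau=\theta$. Since $w_1\ge1/d$ and $\tilde w_1\le w_1+d\tau$, the coefficient of rule 1 is at least $H'/d-d\theta$, which exceeds $\theta$ by (S1). Thus, for $e\in E$,
$$z_e^\circ-N_e\ge\eta\theta-CH\varepsilon\ge\eta\theta/2 .$$

(b) Since $\|\tilde z-\hat z\|\le2d\tau$, we have $\|N-L\hat z\|\le C\theta$. Also $c(\hat z)\le\beta$, so $B'\ge H'\beta-C\theta\mathbf 1$. Now apply (S1). In particular, $\beta'\ge\rho/4$.

(c) The vector $z^\circ-N$ has coordinate sum $H'$, consumption at most $B'$, and flow imbalance $-F_pN$. By (a), its negative part comes only from plays outside $E$, and these are travel rounds. This gives the violation bound. Conversely, for $z'\in Z_p(H',B')$ we have $v_p(N+z';H,B)\le Y$. Apply (2) to both vectors.

(d) From the bounds above, $r(N)\ge L\,G_p(\beta)-C\theta$. Then (c) gives $H'G_p(\beta')\le H'G_p(\beta)+C\theta$, and (S1) applies. ∎

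Call an epoch *good* if it is ready, uses Step 4, and succeeds. Let $\sigma$ be the first main epoch that is not good. It exists because the last epoch has $n=1$.

### C.3 Finishing the proof

Steps 1 and 2 below hold under the hypotheses of either Theorem 4.1 or Theorem 5.1(a).

**Step 1: the LP stays regular.** Shrink $\delta_0$ so that $\Delta(p,\beta)\le\delta_0$ implies $\beta\ge\rho/2$. By (3), we can choose $\delta$ so that initially $\Delta\le\delta_0/8$. The first $h_2$ rounds move the capacity ratio by $O(h_2/T)=o(1)$. By Lemma C.1(b) and (d), each good main epoch increases $\Delta$ by at most $Cn^{-\kappa}$. Hence (S3) gives
$$\Delta(p,\beta_k)\le\delta_0/2\qquad\text{for all }k\le\sigma .$$
By Proposition 3.4, these pairs are sharp and have unique optima.

Suppose epoch $k\le\sigma$ is ready. Then $\Delta(\hat p,\beta_k)\le\delta_0$ by (3), so $\hat z\ge z^*/2$. Since $\|\tilde z-\hat z\|\le 2d\tau$,
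$$\operatorname{supp}z^*\subseteq E_k\subseteq\operatorname{supp}\hat z .$$
Under Assumption 3.3, the set $E_k$ is irreducible. Its states then form a communicating set that meets $S_0$, so they lie in $S_0$. In a weakly communicating model they lie in $S_0$ automatically. In both cases the epoch uses Step 4. By (5) and Lemma C.1,
$$\mathbb P(k\le\sigma\text{ and epoch }k\text{ is not good})\le\psi(n_k).\tag{7}$$
For $n_k<n_0$, this holds after enlarging the constant in $\psi$.

**Step 2: summing the losses.** The epochs after $\sigma$ lose at most $CH_\sigma$ in total. By (7) and (S3),
$$\mathbb EH_\sigma\le C\sum_kn_k^4\,\psi(n_k)=O(1).$$
The epochs $k\le\sigma$ that are not ready contribute at most $C\sum_kL_k\psi(n_k)=O(1)$ in expectation.

In a ready epoch $k\le\sigma$, the optimum $z^\circ$ is unique. On success, Lemma C.1(a) and (S1) give $N_e\le u_e$ for all $e\in E_k$, and $N$ is the true count vector. On failure, the true count vector has norm at most $H_k$. Lemma 2.3 therefore yields
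$$\ell_k\le C\,\mathbb E\Big[\sum_{e\notin E_k}N_e\ \Big|\ \text{start of epoch }k\Big]+\psi(n_k).\tag{8}$$
The first term is at most $C\,\mathbb EX\le C$. With (6) and Lemma 2.2, this already bounds the regret by $O(\log\log T)$.

**Step 3: retained decisions persist.** Now use Assumption 3.3. Since $E_k$ is irreducible, once the process is at a state of $E_k$ it plays only decisions in $E_k$ for the rest of the epoch. So the first term of (8) vanishes if the epoch starts at such a state.

Suppose that epoch $k-1$ is good and that epoch $k\le\sigma$ is ready. By Lemma C.1(c) and sharpness, $z^\circ_{k-1}-N_{k-1}$ is within $CY_{k-1}$ of the unique optimum $z_k^\circ$. In turn, $z_k^\circ$ is within $C\theta_k$ of $H_k\tilde z_k$. For $e\in E_{k-1}$, Lemma C.1(a), (S1) and (S2) give
$$H_k\tilde z_{k,e}\ \ge\ \tfrac12\eta\,\theta_{k-1}-Cn_{k-1}^{-\kappa}\theta_{k-1}-C\theta_k\ >\ 0 .$$
Hence $E_{k-1}\subseteq E_k$.

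Apart from the first epoch, the first term of (8) can thus be nonzero in only two ways. Either epoch $k-1$ was not good, or the default rule failed to reach a state of $E_{k-1}$ within $L_{k-1}\ge n_{k-1}/2$ rounds. By (7) and the exponential tail of travel, the probability that $k\le\sigma$ and one of these occurs is at most $\psi(n_{k-1})$.

These probabilities have a bounded sum. So (6) gives $U_T(B,0)-V_T^{\mathrm{TIR}}\le C$. Both claims of the theorem now follow from
$$V_T^{\mathrm{TIR}}\le V_T^*\le U_T(B,0)+C .\qquad\blacksquare$$

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

Part (a) was proved in Steps 1 and 2 of Appendix C.3.

For (b) and (c), take $p=p^*$ and initial inventory $T\rho$, and drop the subscript $p$. By Hoffman's theorem, every capacity ratio is sharp with one common constant. Define good epochs and $\sigma$ as before. Lemma C.1(b) and (S3) give $\beta_k\ge\rho/2$ for all $k\le\sigma$.

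**Step 1: the remaining optima are close together.** For a main epoch $k\le\sigma$, let $N^{<k}$ count all earlier plays, and put
$$D_k=h_2+\sum_{l\text{ main},\ l<k}Y_l .$$
We have $h_2\le T^{\alpha^2}\le\sqrt T$ and $\sum_{l\text{ main}}\sqrt{H_l}=O(\sqrt T)$, so $\mathbb ED_\sigma=O(\sqrt T)$.

The first $h_2$ rounds lower the LP value by at most $Ch_2$, by (2) applied to $Tz^*$. Summing Lemma C.1(c) over the later epochs gives
$$r(N^{<k})+G(H_k,B_k)\ge T\,G(\rho)-CD_k,\qquad\|FN^{<k}\|\le CD_k .\tag{9}$$
For any $z\in Z(H_k,B_k)$, sharpness and uniqueness at $\rho$ then give
$$\|N^{<k}+z-Tz^*\|\le CD_k .$$
So $Z(H_k,B_k)$ has diameter at most $CD_k$, and each of its points has mass at most $CD_k$ outside $S_0$. In a ready main epoch $k\le\sigma$, it follows that
$$\sum_{i\text{ outside }S_0}w_i\le C\,(D_k/H_k+\varepsilon_k).\tag{10}$$

**Step 2: the long epochs.** Exactly three main epochs have $H\ge T/2$, namely those that start at $h_2$, $h_1$ and $h_0$. If $k\le\sigma$ is one of them, then $D_k\le CT^{1/2+\kappa}$, while $\theta_k\ge(T/2)^{1/2+2\kappa}$. Thus $D_k=o(\theta_k)$.

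Suppose this epoch is ready. The weight in (10) is below both $\tau_k$ and $1/d$, so Step 4 of the algorithm is used. On success, the diameter bound and Lemma C.1(a) give $N_e\le u_e$ for all $e\in E_k$. Hence (8) holds and $\ell_k\le C$. The probability that $\sigma$ is one of these three epochs is at most $\psi(h_2)$. Their total expected loss is therefore $O(1)$.

Let $\mathcal W$ be the event that epoch $\sigma$ is ready and makes a final sweep. Off $\mathcal W$, epoch $\sigma$ is either not ready or unsuccessful. By (5), Lemma C.1 and (S3),
$$\mathbb E[H_\sigma\mathbf 1_{\mathcal W^c}]=O(1).\tag{11}$$

**Step 3: proof of (b).** In a weakly communicating model, $\mathcal W$ is empty. Let $k_1$ be the epoch that starts with $h_1$ rounds left. Telescoping up to its start gives
$$U_T(T\rho,0)-V_T^{\mathrm{TIR}}\le Ch_2+\mathbb E\big[U_{h_1}(B_{k_1},y_{k_1})-\text{reward of the last }h_1\text{ rounds}\big].$$
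If $\sigma<k_1$, the bracket is at most $\bar rH_\sigma$. Otherwise, Lemma 2.2 and Lemma C.1(c) bound it by
$$C+K\sum_{k_1\le l<\sigma}Y_l+\bar rH_\sigma .$$
By (11), the expectation is $O(\sqrt{h_1})=O(T^{\alpha/2})$. Since $h_2\le T^{\alpha^2}$ and $\alpha/2<\alpha^2$, part (b) follows from Lemma 2.2.

**Step 4: proof of (c).** By (9), the total reward falls short of $T\,G(\rho)$ by at most
$$CD_\sigma+\big[G(H_\sigma,B_\sigma)-\text{reward from the start of epoch }\sigma\big].$$
Off $\mathcal W$, the bracket is at most $\bar rH_\sigma$, which (11) controls.

On $\mathcal W$ we have $H\le h_1$, so $\theta\le h_1^\alpha\le\sqrt T$. The concentration argument of Lemma C.1 applies to the blocks of the sweep. With probability at least $1-\psi(H)$, their counts are within $CH\varepsilon$ of
$$(1-\tau)H\sum_{i\text{ inside }S_0}w_i\,\mu_i^{\hat p}.$$
Their consumption is then at most $(1-\tau)B+CH\varepsilon\mathbf 1$. This is strictly below $B$, because $B\ge H\rho/2$ and $\varepsilon=n^{-\kappa}\tau$. By (10), their reward is at least $G(H,B)-C(\theta+D_\sigma)$.

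Taking expectations and applying (1) proves (c). ∎

### D.2 Proof of Proposition 5.2

**The instance.** The states are $0,1,2$, with initial state $0$, and the requests are $1,2$. Let $p^*=(1/2,1/2)$ and $\rho=1$. There are four actions:

- The null action leads to state $0$.
- *Serve* costs 1 and leads to state $0$.
- For $i=1,2$, *prepare-$i$* costs 2 and leads to state $i$ or state $0$ with equal probability.

Every non-null action earns $1+\mathbf 1\{s=j\}$. State $0$ follows every action with positive probability, so the model is unichain.

Consider a unit flow with non-null mass $f$, of which $g$ is preparation. It consumes $f+g$ and earns at most $f+g/4$. Hence the unique optimum at $\rho=1$ always serves and stays in state $0$.

**The informed value.** Put $k=\lfloor\delta T\rfloor$ and $\gamma=1/(8\sqrt T)$, and let
$$p^\pm=(1/2\pm\gamma,\ 1/2\mp\gamma),\qquad b=1/4+\gamma/2 .$$
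Preparing for the likelier request yields an expected bonus of at most $b$, and preparing for the other yields at most $b-\gamma$. A policy that prepares correctly in the first $k$ rounds and then serves earns exactly $T+kb$ in expectation.

**An uninformed policy.** Let $f$ and $g$ now be the total numbers of non-null actions and preparations. Then $f\le T$ and $f+g\le T+k+1$, so $f+(g-k)_+\le T+1$. Let $g_i$ count the plays of prepare-$i$ among the first $k$ preparations, so that $g_1+g_2\le k$.

Under $p^+$, the expected reward is at most
$$\mathbb E^+\big[f+b(g-k)_++bg_1+(b-\gamma)g_2\big]\le T+1+kb-\gamma\,\mathbb E^+[k-g_1].$$
The regret under $p^+$ is thus at least $\gamma\,\mathbb E^+[k-g_1]-1$. By symmetry, the regret under $p^-$ is at least $\gamma\,\mathbb E^-[k-g_2]-1\ge\gamma\,\mathbb E^-g_1-1$.

The two laws of the trajectory have Kullback–Leibler divergence at most
$$2\gamma T\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2T=\frac14 .$$
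By Pinsker's inequality, their total variation distance is below $1/2$, so $\mathbb E^+g_1-\mathbb E^-g_1\le k/2$. The two regrets therefore sum to at least $\gamma k/2-2$. One of them is at least $\gamma k/4-1=k/(32\sqrt T)-1$. ∎
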